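# Submodular Ranking for Multiple Agents under Many Fairness Objectives at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In submodular ranking for multiple agents, $k$ agents share one ordering of a ground set, and each pays the weighted cover time of her own submodular functions. Earlier work minimizes either the sum or the maximum of these costs.

This paper asks how well one ordering can serve many such objectives simultaneously, and determines the answer up to constant factors. For all symmetric norms at once, the best ratio achievable in polynomial time is $\Theta(\log k+\log(2/\epsilon)\log(2\min\{k,W\}))$ unless P = NP. Here $\epsilon$ is the smallest nonzero marginal value and $W$ is the largest total weight of an agent. For $\ell_p$ norms we characterize every achievable trade-off between the exponents, both for existence and for polynomial time. For example, the polynomial-time threshold is $\Theta(\log k+\log(2/\epsilon)\log^{1/2}k)$ for all real $p\ge1$, and $\Theta(\log k+\log(2/\epsilon)\log^{1/3}k)$ for all integer $p$.

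## 1 Introduction

Azar and Gamzu [2] introduced submodular ranking (SR). One orders $n$ elements, and each of several weighted monotone submodular functions is charged the length of the shortest prefix on which it reaches its maximum. A function can be read as a type of client who scans the ordering until she is satisfied.

Chen, Im, Moseley, Xu and Zhang [7] divide the functions among $k$ agents, who represent groups of clients, and minimize the largest cost of an agent. They show that the greedy algorithm for the sum can lose a factor $\Omega(\sqrt k)$ on the maximum. In their experiments, however, the algorithm built for the maximum also does best on the average. This suggests a question: *does one have to choose a fairness objective at all, and what does it cost not to choose?*

### 1.1 Problem Definition

There is a ground set $[n]$ and there are $k\ge2$ agents. Agent $i$ owns a nonempty family $\mathcal F_i$ of monotone submodular functions $f:2^{[n]}\to[0,1]$ with $f(\emptyset)=0$ and $f([n])=1$. Each function has a weight $w_f\ge1$, and the weights of each agent sum to at most $W$. The functions are given by value oracles with rational values of polynomial length. We write $f_S(e)=f(S\cup\{e\})-f(S)$, and we are given $\epsilon\in(0,1]$ such that every nonzero $f_S(e)$ is at least $\epsilon$.

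A *ranking* is a permutation $\pi$ of $[n]$. The cover time $\operatorname{cov}(f,\pi)$ is the length of the shortest prefix on which $f$ equals 1. The cost vector $c(\pi)$ has entries
$$c_i(\pi)=\sum_{f\in\mathcal F_i}w_f\operatorname{cov}(f,\pi).$$
The *ratio* of $\pi$ for a norm is $\|c(\pi)\|/\min_\sigma\|c(\sigma)\|$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates; such norms are monotone. Examples are the $\ell_p$ norms and $\operatorname{Top}_\ell$, the sum of the $\ell$ largest absolute values. Logarithms are binary, and
$$L=\lceil\log k\rceil,\quad \lambda=1+\lceil\log(1/\epsilon)\rceil,\quad \omega=1+\log\min\{k,W\},\quad h(p)=\lambda+\min\{p,L\}.$$

Some exponents may matter more than others. A *priority* is a bounded, nonzero function $a:[1,\infty]\to\mathbb R_{\ge0}$. The *$a$-ratio* of $\pi$ is
$$\sup_p\ a(p)\,\frac{\|c(\pi)\|_p}{\mathrm{OPT}_p},\qquad\text{where }\mathrm{OPT}_p=\min_\sigma\|c(\sigma)\|_p .$$
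Asking for ratio $\beta(p)$ at every $p$ is the same as asking for $(1/\beta)$-ratio at most 1.

### 1.2 Applications

**One diagnostic protocol for several populations.** As explained in [7], ordering tests to identify one of $m$ hypotheses under $k$ priors is a special case with $\epsilon=1/(m-1)$. We obtain one order of tests that is within $O(\log k+\sqrt{\log k}\log m)$ of optimal for every $\ell_p$ norm of the populations' expected diagnosis times.

**One result page for several user groups.** Suppose each user needs a given number of results from her own set. This is generalized min-sum set cover for multiple agents (GMSC), for which [7] gives ratio $O(\log k)$ on the maximum. We obtain the same ratio for all symmetric norms at once.

### 1.3 Our Contributions

Our first result covers all symmetric norms.

**Theorem 1.** *Every instance has a ranking with ratio $O(\omega)$ for all symmetric norms. A ranking with ratio $O(L+\lambda\omega)$ for all symmetric norms can be found in deterministic polynomial time.*

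For comparison, the guarantee of [7], for the maximum alone, is $O(\lambda\log(\min\{n,W\})\log k)$.

For $\ell_p$ norms, one quantity governs every trade-off. Call a finite set $Q\subseteq[1,\infty]$ *separated* if the reciprocals $\theta_1<\dots<\theta_N$ of its members satisfy
$$\sum_{j<N}\frac1{\theta_{j+1}-\theta_j}\le L .$$
Subsets of separated sets are separated, and Cauchy–Schwarz gives $N\le1+\sqrt L$. Define
$$\nu(a)=\sup_{Q\text{ separated}}\ \sum_{p\in Q}a(p).$$

**Theorem 2.** *For every priority $a$, every instance has a ranking with $a$-ratio at most $8\nu(a)$. If $a$ has finite support and is given as a list of rationals, a ranking with $a$-ratio $O(\nu(ah))$ can be found in deterministic polynomial time.*

All four bounds are optimal up to absolute constants. This is unconditional for the existence bounds (Theorem 9) and assumes P ≠ NP for the algorithmic bounds (Theorem 10).

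**Corollary 3.** *The best ratios that one ranking can guarantee are as follows.*

| Norms served | Existence | Polynomial time |
|---|---|---|
| all symmetric norms | $\Theta(\omega)$ | $\Theta(L+\lambda\omega)$ |
| $\ell_p$, all $p\in[1,\infty]$ | $\Theta(L^{1/2})$ | $\Theta(L+\lambda L^{1/2})$ |
| $\ell_p$, all integers $p$ | $\Theta(L^{1/3})$ | $\Theta(L+\lambda L^{1/3})$ |
| $\ell_p$, all powers of two | $\Theta(\log 2L)$ | $\Theta(L+\lambda\log 2L)$ |

The maximum alone is hard to approximate within $\Omega(L+\lambda)$ [7]. So when $\epsilon$ is constant, an efficient algorithm can serve every symmetric norm at no further asymptotic cost. When $\epsilon$ is small, the rows of the table separate.

### 1.4 Related Works

**Submodular ranking.** The normalized greedy algorithm (NG) of [2] is an $O(\lambda)$-approximation for one agent; see also [15]. Generalized min-sum set cover with one agent has a constant approximation [4], recently improved to 4 [3]. The closest work to ours is [7], which also interleaves rankings in its GMSC algorithm.

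**Simultaneous approximation.** This line of work includes Kumar and Kleinberg [16], Azar et al. [1], Goel and Meyerson [9], and Chakrabarty and Swamy [6]. For the cover times of the points of a set system, Golovin et al. [10] show that greedy is an $O(p)$-approximation for all $p$ at once, and that this is optimal. Gupta, Moondra and Singh [14] show by doubling that ratio 4 exists there for all symmetric norms. That setting is our case $W=1$, $\epsilon=1$. Neither result extends to the agents of [7]. Indeed $\nu(1/p)=\Theta(\sqrt L)$, so a ranking with ratio $O(p)$ for all $p$ need not exist.

**Origins of the techniques.** Solving for a sample of norms and combining the solutions is standard [10, 13, 16]. In [10] it yields a $\sqrt{\log}$-factor bound on the number of facilities needed for $\ell_p$ clustering. Lower bounds from groups of growing size and shrinking scale also come from this literature. Our merging step differs in that it selects exponents according to both the instance and the priority.

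Our linear program combines the time-indexed approach of [4] with Wolsey's inequalities [17], whose rounding was studied by Gupta and Levin [12]. We solve it by the round-or-cut method of Carr et al. [5].

## 2 Warm-up Algorithm: Repeating Normalized Greedy

We use the following standard way of combining rankings throughout.

**Fact (Interleaving).** *Given rankings $\sigma_j$ and slowdowns $b_j>0$ with $\sum_j1/b_j\le1$, one can compute a ranking $\pi$ with $c(\pi)\le b_j\,c(\sigma_j)$ for every $j$.*

*Proof.* Sort the elements by the key $\min_jb_j\sigma_j^{-1}(e)$. At most $\sum_j\tau/b_j\le\tau$ elements have key at most $\tau$. Hence the first $t$ elements of $\sigma_j$ lie in the first $b_jt$ positions of $\pi$. ∎

Start with $R_0=[k]$. In round $j$, run a single-agent algorithm on all functions of the agents in $R_j$, obtaining $\sigma_j$. Let $R_{j+1}$ consist of the $\lfloor|R_j|/2\rfloor$ agents of $R_j$ who pay most under $\sigma_j$. When no agent remains, interleave the at most $L+1$ rankings with equal slowdowns.

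**Theorem 4.** *If the single-agent algorithm is a $\rho$-approximation, the result has ratio at most $3\rho(L+1)$ for all symmetric norms.*

*Proof.* By majorization it suffices to treat the norms $\operatorname{Top}_\ell$ [9, Theorem 2.3]. Fix $\ell$ and a ranking $\sigma$, and put $z_i=\min_jc_i(\sigma_j)$. Let $j$ be the first round with $|R_j|\le\ell$. Then $\sum_{i\in R_j}z_i\le\rho\operatorname{Top}_\ell(c(\sigma))$.

Any other agent $i$ was dropped from a set $R$ with $|R|>\ell$. At least half of $R$ paid as much as she did in that round, so
$$z_i\le 2\rho\,\frac{\operatorname{Top}_{|R|}(c(\sigma))}{|R|}\le2\rho\,\frac{\operatorname{Top}_\ell(c(\sigma))}{\ell}.$$
Thus $\operatorname{Top}_\ell(z)\le3\rho\operatorname{Top}_\ell(c(\sigma))$. Finally, $c(\pi)\le(L+1)z$. ∎

With NG the ratio is $O(\lambda L)$. For GMSC, taking the best of several runs of the algorithm of [4] in each round gives $O(L)$ with high probability.

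## 3 Algorithms for Symmetric Norms and for $\ell_p$ Norms

The warm-up pays a factor $\lambda$ for each halving of the agents. Both main algorithms avoid this by using a subroutine for one norm with outliers. For a set $R$ of agents, let $\mathrm{OPT}_{p,u}(R)$ be the least $\ell_p$ norm of their costs when up to $u$ of them may be discarded.

**Lemma 5.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm $\mathrm{Solve}(R,p,u)$, for rational $p\in[1,L+1]$ and integer $0\le u<|R|$, with the following guarantee. It returns a ranking and discards at most $4u$ agents, and the costs of the other agents in $R$ have $\ell_p$ norm at most $C(\lambda+p)\,\mathrm{OPT}_{p,u}(R)$.*

The first algorithm raises a cost threshold $T$ and performs as many halvings as it can at each value. The ranking found for $T$ can be cut off after a prefix, and its start can be delayed. As a result, only $O(\omega)$ thresholds compete for any part of the output.

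**Algorithm 1 (symmetric norms).**

1. Set $R=[k]$. For $T=1,2,4,\dots$, while $R\ne\emptyset$, perform steps 2 and 3.
2. For $g=1,\dots,L+1$, run $\mathrm{Solve}(R,g,\lfloor2^{-g-3}|R|\rfloor)$. Call $g$ *successful* if at most $2^{-g}|R|$ agents of $R$ pay more than $4C(\lambda+g)T$ in the returned ranking.
3. If some $g$ is successful, call $T$ *active*. In that case let $g_T$ be the largest successful value, $\sigma_T$ its ranking, and $b_T=4C(\lambda+g_T)$. Remove from $R$ every agent with $c_i(\sigma_T)\le b_TT$.
4. Each active $T$ offers the key $\max\{j/b_T,\ T/W\}$ to the element in position $j$ of $\sigma_T$, for every $j\le b_TT$. Sort the elements by their smallest offer, placing those without an offer last.

The second algorithm merges a family $\Sigma$ of rankings. For a ranking $\sigma$ and $\theta\in[0,1]$, let
$$F_\sigma(\theta)=\log\|c(\sigma)\|_{1/\theta}.$$
By Hölder's inequality, $F_\sigma$ is convex, nondecreasing and $L$-Lipschitz. Convexity means that a guarantee at two exponents extends to those between them, provided the benchmark is nearly linear there. Let $I$ be the finite set of reciprocals of the support of $a$, and write $a_\theta=a(1/\theta)$.

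**Algorithm 2 (merging for $\ell_p$ norms).**

1. Let $G(\theta)=\min_{\sigma\in\Sigma}F_\sigma(\theta)$. Let $\psi$ be the lower convex hull of the points $(\theta,G(\theta))$, $\theta\in I$. Call its breakpoints and endpoints *corners*. At each corner $v$, choose $\sigma_v\in\Sigma$ with $F_{\sigma_v}(v)=\psi(v)$.
2. For $x<y$ let $\Delta(x,y)=\psi'_-(y)-\psi'_+(x)$. Call $x$ and $y$ *close* if $(y-x)\Delta(x,y)\le1$.
3. Scan $I$ in nonincreasing order of $a_\theta$. Assign $\theta$ to a close center if one exists. Otherwise make $\theta$ a new *center*, assigned to itself. Let $A$ be the sum of $a_x$ over the centers $x$.
4. For each center $x$, let $x^-$ and $x^+$ be the smallest and largest points assigned to it. For each of $x^-,x,x^+$, select the nearest corner weakly to its left and weakly to its right. Give each selected $\sigma_v$ the slowdown $6A/a_x$.
5. Interleave all selected rankings.

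## 4 Analysis

We first derive the upper bounds from Lemma 5, and then prove the lemma.

### 4.1 Symmetric Norms

*Proof of Theorem 1.* Let $\operatorname{out}(T)=\min_\sigma|\{i:c_i(\sigma)>T\}|$. We claim that after round $T$,
$$|R|\le16\operatorname{out}(T).\tag{1}$$

Suppose $\operatorname{out}(T)\le2^{-g-3}|R|$ at the start of the round. Then the optimum in the call for $g$ is at most $T|R|^{1/g}$. The call discards at most $2^{-g-1}|R|$ agents. By Markov's inequality for $g$-th powers, at most $4^{-g}|R|\le2^{-g-1}|R|$ others pay more than $4C(\lambda+g)T$. So $g$ is successful.

Put $g_T=0$ if $T$ is inactive. At most $2^{-g_T}|R|$ agents survive the round. If $g_T=L+1$, none survives. Otherwise $g_T+1$ was unsuccessful, so $2^{-g_T-4}|R|<\operatorname{out}(T)$. This proves (1). In particular, the loop ends once $T\ge nW$.

Every active round but the last leaves $R$ nonempty. Hence there are at most $L+1$ active rounds, and $\sum_Tg_T\le2L+1$. The number of elements with key at most $\tau$ is at most
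$$\tau\sum_{T\text{ active},\ T\le\tau W}b_T\min\{1,T/\tau\}.$$
The factors $\min\{1,T/\tau\}$ sum to at most 2 over $T\le\tau$, and at most $\log W+1$ powers of two lie in $(\tau,\tau W]$. So this number is at most $\tau H$, where
$$H=4C\big(2L+1+\lambda\min\{L+1,\ \log W+3\}\big)=O(L+\lambda\omega).$$
Thus every element's position in the output $\pi$ is at most $H$ times its key.

Suppose agent $i$ is removed in round $T$. Since weights are at least 1, all her functions are covered within the first $b_TT$ positions of $\sigma_T$. Therefore
$$c_i(\pi)\le H\sum_{f\in\mathcal F_i}w_f\Big(\frac{\operatorname{cov}(f,\sigma_T)}{b_T}+\frac TW\Big)\le2HT.$$
By (1), at most $16\operatorname{out}(T)$ agents pay more than $2HT$.

Write $c_{(j)}$ for the $j$-th largest cost. Fix a ranking $\sigma$ and an index $j$, and let $j'=\lceil j/16\rceil$. Choose a power of two $T\in[c_{(j')}(\sigma),2c_{(j')}(\sigma))$. Then $16\operatorname{out}(T)\le16(j'-1)<j$, so
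$$c_{(j)}(\pi)\le4H\,c_{(\lceil j/16\rceil)}(\sigma).$$
Splitting the indices by their residue modulo 16 gives $\|c(\pi)\|\le64H\|c(\sigma)\|$ for every symmetric norm.

For the existence bound, let $\sigma_T$ attain $\operatorname{out}(T)$, set $b_T=1$, and call $T$ active when $\operatorname{out}(T)\le|R|/2$. Then (1) still holds, and there are at most $L+1$ active rounds. The same argument applies with $H=\min\{L+1,\log W+3\}=O(\omega)$. ∎

### 4.2 The $\ell_p$ Norms

**Lemma 6.** *The output $\pi$ of Algorithm 2 satisfies, for all $p$,*
$$a(p)\,\|c(\pi)\|_p\le8\nu(a)\min_{\sigma\in\Sigma}\|c(\sigma)\|_p .$$

*Proof.* The function $G$ is nondecreasing and $L$-Lipschitz, so all slopes of $\psi$ lie in $[0,L]$. Consecutive centers $x<y$ are not close, so $1/(y-x)<\Delta(x,y)$. Over consecutive pairs, the values $\Delta(x,y)$ sum to at most $L$. The centers therefore correspond to a separated set, and $A\le\nu(a)$. Each center selects at most six rankings, so the slowdowns are valid for interleaving.

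Fix a center $x$ and let $b=\log(6A/a_x)$. At every corner $v$ selected for $x$, interleaving gives $F_\pi(v)\le\psi(v)+b$. Since $F_\pi$ is convex and $\psi$ is linear between adjacent corners, the same inequality holds at $x^-$, $x$ and $x^+$.

Let $\theta\in(x,x^+)$ be assigned to $x$; the other side is symmetric. Let $s$ be the slope of the chord of $\psi$ over $[x,x^+]$. At $\theta$, this chord exceeds $\psi$ by at most
$$\min\big\{(s-\psi'_+(x))(\theta-x),\ (\psi'_-(x^+)-s)(x^+-\theta)\big\}\le\tfrac14(x^+-x)\,\Delta(x,x^+)\le\tfrac14 .$$
The first inequality bounds the minimum by the geometric mean.

By convexity of $F_\pi$, every $\theta$ assigned to $x$ now satisfies $F_\pi(\theta)\le G(\theta)+b+\frac14$. It also satisfies $a_\theta\le a_x$, by the scanning order. The lemma follows because $6\cdot2^{1/4}<8$. ∎

Exact logarithms are not needed. Take rational upper estimates $\hat G\le G+0.1$, each certified by a ranking of $\Sigma$, and replace $G(\theta)$ by $\min_{\theta'\in I}\{\hat G(\theta')+L\max(0,\theta-\theta')\}$. This function is nondecreasing and $L$-Lipschitz, and each of its values is still certified. The proof goes through since $6\cdot2^{0.35}<8$.

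*Proof of Theorem 2.* Suppose each of the $n!$ rankings violated the existence bound at some exponent. Restrict $a$ to one such exponent per ranking, and apply Lemma 6 with $\Sigma$ the set of all rankings. This gives a contradiction.

For the algorithm, let $\Sigma$ consist of the outputs of $\mathrm{Solve}([k],L/j,0)$ for $j=1,\dots,L$. For every $p$, one of these exponents $p'$ satisfies $p'\le\min\{p,L\}$ and $1/p'-1/p\le1/L$. Its ranking $\sigma$ has
$$\|c(\sigma)\|_p\le\|c(\sigma)\|_{p'}\le Ch(p)\,\mathrm{OPT}_{p'}\le2Ch(p)\,\mathrm{OPT}_p .$$
Running Algorithm 2 with priority $ah$ therefore gives $a$-ratio at most $16C\nu(ah)$. ∎

*Proof of Corollary 3.* Given Theorems 1, 2, 9 and 10, it remains to evaluate $\nu$ for the indicator of each set $P$ of exponents.

- **All $p$.** Equally spaced reciprocals attain $N=1+\lfloor\sqrt L\rfloor$.
- **Integers.** The set $\{1,\dots,N\}$ is separated if $N^3\le L$. Conversely, take $N\ge2$ separated integers and let $t=\lfloor N/2\rfloor$. The first $t$ gaps sum to at most $\theta_{t+1}\le1/t$, so Cauchy–Schwarz gives $t^3\le L$.
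- **Powers of two.** The set $\{1,2,4,\dots,2^t\}$ is separated if $2^{t+1}\le L$. Conversely, every separated set satisfies
$$\sum_{j\ge2}\frac1{\theta_j}\le\sum_{j\ge2}\frac1{\theta_j-\theta_{j-1}}\le L,\tag{2}$$
so all its exponents but one are at most $L$.

By (2), $\sum_{p\in Q}\min\{p,L\}\le2L$ for every separated $Q$. Each $P$ contains an exponent $p\ge L$, so $\nu(1_Ph)=\Theta(L+\lambda\nu(1_P))$. For the algorithm, replace $P$ by $O(L)$ of its members whose reciprocals approximate all the others within $1/L$. This loses only a constant factor. ∎

### 4.3 One Norm with Outliers

*Proof of Lemma 5.* All agents below belong to $R$. Let $\bar s=\lceil\log n\rceil$ and fix a guess $T$. For $0\le s\le\bar s$ we use variables $x_{e,s},y_{f,s},z_i\in[0,1]$. They indicate that $e$ is among the first $2^s$ elements, that $f$ is no longer charged after time $2^s$, and that $i$ is discarded. Put
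$$\bar c_i=\sum_{f\in\mathcal F_i}w_f\Big(1-z_i+\sum_{s<\bar s}2^s(1-y_{f,s})\Big).$$
Let $\Gamma$ be the set of nonnegative vectors in the dual unit ball of $\ell_p$ whose entries are multiples of $1/(4k)$. The constraints are
$$\sum_ex_{e,s}\le2^s,\qquad y_{f,0}\le\dots\le y_{f,\bar s}=1,\qquad\sum_iz_i\le u,\tag{3}$$
$$\sum_ex_{e,s}f_S(e)\ge(y_{f,s}-z_i)(1-f(S))\qquad(f\in\mathcal F_i,\ S\subseteq[n]),\tag{4}$$
$$\gamma\cdot\bar c\le2T\qquad(\gamma\in\Gamma).\tag{5}$$

This system is feasible when $T\ge\mathrm{OPT}_{p,u}(R)$. Take $x$ from an optimal ranking. For discarded agents set $z_i=1$ and $y_{f,s}=1$. For the others set $z_i=0$ and let $y_{f,s}$ indicate that $f$ is covered by time $2^s$. Then (4) follows from submodularity. Constraint (5) holds because $\bar c_i$ is zero for discarded agents and at most twice the true cost for the others.

We now give a procedure that takes any point and returns either a violated constraint or a good ranking.

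*Deadlines.* First check (3) and the variable bounds. If $\bar c\neq0$, compute $\gamma\in\Gamma$ that approximates each $(\bar c_i/\|\bar c\|_p)^{p-1}$ from below within $1/(2k)$, and check (5) for it. Since $\gamma\cdot\bar c\ge\|\bar c\|_p-\|\bar c\|_1/(2k)\ge\|\bar c\|_p/2$, we may assume $\|\bar c\|_p\le4T$.

Discard the agents with $z_i>1/4$; there are at most $4u$. For each function $f$ of a remaining agent $i$, let $s_f$ be the first $s$ with $y_{f,s}\ge1/2$. Define
$$d_f=2^{s_f},\qquad D_i=\sum_{f\in\mathcal F_i}w_fd_f,\qquad q_f=D_i^{p-1}w_fd_f .$$
Then $D_i\le2\bar c_i$, so $\sum_fq_f=\|D\|_p^p\le(8T)^p$. For every ranking $\pi$, Jensen's inequality with weights $w_fd_f/D_i$ gives
$$c_i(\pi)^p\le\sum_{f\in\mathcal F_i}q_f\big(\operatorname{cov}(f,\pi)/d_f\big)^p.\tag{6}$$

*Greedy phases.* Let $H=\lceil4(\lambda+p+1)\rceil$. We build $\pi$ in phases $s=0,\dots,\bar s$, writing $S$ for the set of elements listed so far. Let $\mathcal U_s$ be the set of functions with $s_f\le s$ that are uncovered when phase $s$ starts, and put
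$$q_{f,s}=q_f2^{p(s-s_f)},\qquad\Phi_s=\sum_{f\in\mathcal U_s}q_{f,s}.$$
Choose rationals $\tilde q_{f,s}\in[q_{f,s},2q_{f,s}]$ and let $\Psi(S)=\sum_{f\in\mathcal U_s}\tilde q_{f,s}(1-f(S))$.

A phase $s<\bar s$ has $H2^s$ steps. Each step checks (4) for the current $S$ and $s$ and all $f\in\mathcal U_s$, and returns any violation. Otherwise it appends an element that decreases $\Psi$ the most, if any element remains. Phase $\bar s$ appends all remaining elements.

Suppose no violation is found. For $f\in\mathcal U_s$ we have $y_{f,s}-z_i\ge1/4$. So by (3) and (4), each step of phase $s$ multiplies $\Psi$ by at most $1-2^{-s-2}$. An uncovered function has $1-f(S)\ge\epsilon$. Hence the members of $\mathcal U_s$ that survive the phase have total $q_{f,s}$-weight at most
$$2e^{-H/4}\Phi_s/\epsilon\le2^{-p-1}\Phi_s .$$
It follows that $\Phi_{s+1}\le\frac12\Phi_s+\sum_{f:s_f=s+1}q_f$, and therefore $\sum_s\Phi_s\le2\sum_fq_f$.

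Phase $s$ ends by position $H2^{s+1}$. If $s$ is the last phase with $f\in\mathcal U_s$, the term of $f$ in (6) is at most $(2H)^pq_{f,s}$. If there is no such phase, the term is at most $H^pq_f$. Summing over the remaining agents gives
$$\sum_ic_i(\pi)^p\le3(2H)^p(8T)^p,$$
so their $\ell_p$ norm is at most $48HT$.

*Round or cut.* Every constraint has polynomial encoding length. For such a polyhedron, the ellipsoid method with a separation oracle finds a point or proves emptiness in polynomial time [11, Chapter 6]. Run it with our procedure as the oracle, and stop as soon as a ranking is produced. Every earlier answer is a valid separation, so a ranking is produced whenever the system is feasible.

Try $T=1,2,4,\dots$ in turn. As $\mathrm{OPT}_{p,u}(R)\ge1$, the first success has $T\le2\,\mathrm{OPT}_{p,u}(R)$. Since $H=O(\lambda+p)$, the lemma follows. ∎

## 5 Lower Bounds and Inapproximability Results

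All our lower bounds combine several groups of agents so that each norm is dominated by one group.

Let $J_1,\dots,J_N$ be groups of agents on a common ground set, where $J_j$ has $k_j\le\sqrt k$ agents. Suppose each group has a ranking in which all its agents pay at most $r$. Given exponents $p_j$, let $\mu_j(\pi)$ be the $p_j$-power mean of the costs in $J_j$, that is, $k_j^{-1/p_j}$ times their $\ell_{p_j}$ norm. In the next two lemmas, $c_0>0$ is an absolute constant.

**Lemma 7.** *Suppose $p_1>\dots>p_N$ are separated, and $k\ge2^{12}$ or $N=1$. By copying agents and scaling weights, one can build in polynomial time an instance with $k$ agents in which every ranking $\pi$ has $\ell_{p_j}$-ratio at least $c_0\mu_j(\pi)/r$ for all $j$. If $N=1$, no weight is changed.*

**Lemma 8.** *Suppose all $p_j=1$, and $16^N\le k$ or $N=1$. Then the same conclusion holds with a suitable norm $\operatorname{Top}_{n_j}$ in place of $\ell_{p_j}$, and weights are scaled by factors in $[1,2^{N-1}]$.*

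*Proof of Lemmas 7 and 8.* We will choose sizes $U_j\ge1$ with $Z=\sum_jU_j\le\sqrt k$, and scales $V_j\ge1$. Multiply the weights of $J_j$ by $V_j$. Make $kU_j/(Zk_j)\ge1$ copies of each agent of $J_j$, rounding up or down so that the total is exactly $k$. The resulting group size $n_j$ is within a factor 2 of $kU_j/Z$, and each original agent of $J_j$ has at least $n_j/(2k_j)$ copies.

Let $\varphi_j(s)$ be the value of the $j$-th norm on a vector with $s$ ones and zeros elsewhere. It suffices to ensure that
$$V_i\varphi_j(n_i)\le16\cdot2^{-|i-j|/8}\,V_j\varphi_j(n_j)\quad\text{for all }i,j.\tag{7}$$
To see this, interleave the good rankings of the groups $J_i$ with slowdowns $3(1+|i-j|)^2$. By (7) and the triangle inequality, the optimum for the $j$-th norm is $O(rV_j\varphi_j(n_j))$. On the other hand, group $j$ alone makes the $j$-th norm of $c(\pi)$ at least $\frac12V_j\varphi_j(n_j)\mu_j(\pi)$.

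For $N=1$ take $U_1=V_1=1$. For Lemma 8 take $U_j=4^{j-1}$ and $V_j=2^{N-j}$. Then $Z\le4^N\le\sqrt k$, and (7) follows from $\varphi_j(n_i)=\min\{n_i,n_j\}$.

For Lemma 7, let $\theta_j=1/p_j$ and $\delta_j=\theta_{j+1}-\theta_j$. Set $\alpha_1=0$, $\beta_N=0$, and
$$\alpha_{j+1}=\alpha_j+\frac1{4\delta_j},\qquad\beta_j=\beta_{j+1}+\frac{\theta_j+\theta_{j+1}}{8\delta_j}.$$
Take $U_j=2^{\lfloor\alpha_j\rfloor}$ and $V_j=2^{\lfloor\beta_j\rfloor}$. Separation gives $\alpha_N\le L/4$, and consecutive $\alpha_j$ differ by at least $1/4$. Hence $Z\le8k^{1/4}\le\sqrt k$.

The lines $\ell_i(\theta)=\beta_i+\alpha_i\theta$ satisfy
$$\ell_{i+1}(\theta)-\ell_i(\theta)=\frac{\theta-(\theta_i+\theta_{i+1})/2}{4\delta_i}.$$
This is at most $-1/8$ for $\theta\le\theta_i$ and at least $1/8$ for $\theta\ge\theta_{i+1}$. So $\ell_i(\theta_j)\le\ell_j(\theta_j)-|i-j|/8$. Since $\varphi_j(s)=s^{\theta_j}$, this gives (7), with the factor 16 absorbing the roundings. ∎

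In the $\ell_p$ constructions below, $W$ is unrestricted. We allow weights below 1 there, since scaling all weights by a common factor changes no ratio. For symmetric norms we use
$$N_0=\max\{1,\lfloor\tfrac14\log\min\{k,W\}\rfloor\}=\Theta(\omega).$$

### 5.1 Unconditional Lower Bounds

**Theorem 9.** *For all $k$ and $W$, there is an instance in which every ranking has ratio $\Omega(\omega)$ for some symmetric norm. For all $k$ and $a$, there is an instance in which every ranking has $a$-ratio $\Omega(\nu(a))$. The latter holds even if all agents own equally many unit-weight functions of the form $1[e\in S]$.*

*Proof.* For the first claim, let $J_j$, for $j\le N_0$, be one agent with the unit-weight function $1[e_j\in S]$. Then $r=1$, and every ranking puts some $e_j$ in position at least $N_0$. Apply Lemma 8, noting that $2^{N_0-1}\le W$.

The second claim is trivial for $k<2^{12}$, where $\nu(a)\le5\sup a$. Otherwise take separated exponents $p_j$ whose priorities $a_j>0$ sum to at least $\nu(a)/2$. For a large $K$, create disjoint blocks of $B_j=\lceil Ka_j\rceil$ elements. Let $J_j$ be one agent who owns $1[e\in S]$, with weight $1/B_j^2$, for each $e$ in block $j$. Listing her block first costs her at most 1.

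In any ranking, some block $j$ has mean position at least $\frac12\sum_iB_i$. For this block, $a_j\mu_j(\pi)\ge\frac14\sum_ia_i$. Lemma 7 gives the bound.

It remains to equalize the agents. An agent of group $j$ has total weight $V_j/B_j$ and always pays at least $1/2$. Choose $K$ so large that $\eta=\max_jV_j/B_j\le1/(2k)$. Add a new element $e_0$, and raise each agent's total weight to $\eta$ using the function $1[e_0\in S]$.

Listing $e_0$ first shows that the new optimum is at most $2\,\mathrm{OPT}_p+k\eta\le3\,\mathrm{OPT}_p$. Deleting $e_0$ from a ranking delays no other element, so the lower bound falls by at most a factor 3. Finally, scale the rational weights to integers and replace each function by unit-weight copies. ∎

### 5.2 Inapproximability Results

The next theorem allows any relative growth of $k$ and $1/\epsilon$, and either one may be constant.

**Theorem 10.** *There is an absolute constant $c_1>0$ with the following property. Let $k$, $\epsilon$, $W$ and a finitely supported priority $a$ depend on an index $t$, be computable in time $\operatorname{poly}(t)$, and satisfy $t\le k/\epsilon\le t^2$ for large $t$. Unless P = NP, no polynomial-time algorithm guarantees, on all instances with these parameters,*

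*(i) $a$-ratio at most $c_1\nu(ah)$, with weights unrestricted; or*

*(ii) ratio at most $c_1(L+\lambda\omega)$ for all symmetric norms.*

*Proof.* By Dinur and Steurer [8], it is NP-hard to approximate set cover on $M$ points within $\frac12\ln M$. Take an instance with point set $X$, where $|X|=M$ is large, and let $r$ be its optimum. We use the assumed algorithm to perform the following step.

> Given a nonempty $Y\subseteq X$, find some $g\in[1,2\log M]$ and at most $rg/9$ sets that leave at most $2^{-g}|Y|$ points of $Y$ uncovered.

Repeat this step on the uncovered points until none remains. The values $g$ sum to at most $\log M$ over all steps but the last. So we use at most $\frac r3\log M<\frac r2\ln M$ sets, which implies P = NP.

*Parameters.* Take $t=M^{12}$, so that $L,\lambda=O(\log M)$. There are two cases.

- If $k\ge M^6$ (*many agents*), put $d=\lfloor\log\min\{M,1/\epsilon\}\rfloor$, $q(p)=\lfloor\min\{p,\log M\}\rfloor$ and $g(p)=d+q(p)$.
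- Otherwise $1/\epsilon\ge M^6$ (*few agents*). Put $g(p)=\lfloor\log M\rfloor+1$.

In both cases $1\le g(p)\le2\log M$ and $g(p)=\Theta(h(p))$.

We choose exponents $p_j$, priorities $a_j$, a number $K$, and integers $1\le B_j\le\sqrt M$ with $Ka_j/2\le B_j\le Ka_j$. Write $g_j=g(p_j)$ and $A=\sum_ja_jg_j$. The aim is to make the assumed guarantee $O(c_1A)$.

For (i), take a separated set with $\sum_ja(p_j)h(p_j)\ge\nu(ah)/2$, and let $a_j=a(p_j)$. A knapsack dynamic program finds such a set: round the values down to multiples of $1/(2L+2)$ times the largest, and record the least sum of reciprocal gaps for each last exponent and total value. If $k<2^{12}$, use the best singleton instead.

Set $K=\lfloor\sqrt M\rfloor/\max_ja_j$ and $B_j=\lfloor Ka_j\rfloor$, and drop the indices with $B_j=0$. They contribute $O(\log^2M)/K$ to a sum that is at least $\lfloor\sqrt M\rfloor/K$. Hence $A=\Omega(\nu(ah))$. We will apply Lemma 7.

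For (ii), set $K=a_j=B_j=1$ and use whichever of two choices gives the larger $A$. The first is $N=N_0$ and all $p_j=1$, with Lemma 8, which gives $A=\Omega(\lambda\omega)$. The second is $N=1$ and $p_1=\infty$, with Lemma 7, which gives $A=\Omega(L)$. Under either choice, every agent below has one function, whose weight lies in $[1,W]$.

*Gadgets.* A gadget has its own ground elements, one for each set of the set cover instance. With few agents, it has one function: the fraction of $Y$ covered by its chosen elements.

With many agents, fix a prime $P\in[M,2M]$ and a map $\chi:\mathbb Z_P\to Y$ whose fibers have size at least $P/(2|Y|)$. The gadget has one function for each $(x,y)\in\mathbb Z_P^2$. Its value is the fraction of indices $0\le i<2^d$ for which $\chi(x+iy)$ is covered by the gadget's chosen elements. In both cases the functions are monotone and submodular, with nonzero marginals at least $\epsilon$.

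We need one property in the many-agents case. Suppose a gadget leaves more than $2^{-g(p)}|Y|$ points uncovered. For a random $(x,y)$, the number of uncovered indices then has mean $m\ge2^{-q(p)-1}$. The values $x+iy$ are pairwise independent. By the second moment method, the fraction of uncovered functions is at least
$$\frac m{1+m}\ge2^{-q(p)-2}.\tag{8}$$

Group $J_j$ uses $B_j$ fresh gadgets. With many agents, each function is a separate agent and has weight $1/B_j$; there are $B_jP^2\le M^3\le\sqrt k$ of them. With few agents, one agent owns all $B_j$ functions, each with weight $1/B_j^2$. Listing an optimal cover in each of the group's gadgets first makes every agent of $J_j$ pay at most $r$. Combine the groups by the chosen lemma, and let $\pi$ be the algorithm's output.

*Extracting the sets.* For a gadget $\kappa$ of group $j$, let $T_\kappa$ be the first time at which its listed elements leave at most $2^{-g_j}|Y|$ points uncovered. Let $S_\kappa$ be those elements. Let $z$ be the minimum of $|S_\kappa|/g_j$ over all gadgets. It suffices to show that $z\le r/9$.

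Put $G=\sum_jB_jg_j\ge KA/2$, and call $\kappa$ *late* if $T_\kappa>zG/2$. The sets $S_\kappa$ are disjoint, so the values $g_j$ of the gadgets that are not late sum to at most $G/2$. Hence in some group $j$, at least half of the gadgets are late.

With few agents, this gives $\mu_j(\pi)\ge zG/(4B_j)$. With many agents, apply (8) just before time $T_\kappa$ in each late gadget. At least a $2^{-q(p_j)-3}$ fraction of $J_j$ then pays at least $zG/(2B_j)$. Since $q(p_j)\le p_j$, we get $\mu_j(\pi)\ge zG/(32B_j)$.

In both cases, $a_j$ times the ratio of $\pi$ for the $j$-th norm is at least
$$a_j\cdot\frac{c_0zG}{32B_jr}\ge\frac{c_0zA}{64r}.$$
The assumed guarantee bounds this by $O(c_1A)$. So $z\le r/9$ when $c_1$ is small enough. ∎

## 6 Conclusion

One ranking can serve many fairness objectives, at a cost that depends on which objectives are included. For symmetric norms we determined this cost in terms of $k$, $\epsilon$ and $W$. For $\ell_p$ norms we determined it for every priority in terms of $k$ and $\epsilon$, and showed that separated sets of exponents are the only obstruction.

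Two questions remain open. Our $\ell_p$ bounds are worst-case over the weights, and their dependence on $W$ is not determined here. We also do not know whether arbitrary families of symmetric norms admit a characterization like Theorem 2.
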